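\documentclass[onecolumn,11pt]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bS{\mathbf{S}}
\def\bU{\mathbf{U}}
\def\bV{\mathbf{V}}
\def\bx{\mathbf{x}}
\def\bu{\mathbf{u}}
\def\EE{\mathbb{E}}
\def\FF{\mathbb{F}}
\def\cJ{\mathcal{J}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cU{\mathcal{U}}
\def\SMS{\mathrm{SMS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Hayashi's Lower Bound on the Secure Modulo Sum Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several players with independent uniform messages use a memoryless multiple access channel (MAC) whose input alphabets are the same finite vector space. The receiver must recover the modulo sum of the messages and learn asymptotically nothing about any proper subset of them. We give a short, self-contained proof of Hayashi's lower bound on the capacity of this task. In the secrecy analysis we reveal the sum of the channel inputs to the receiver, after which the chain rule and a single-user hashing lemma suffice. The resulting bound is never smaller than Hayashi's, and it is strictly larger for a real Gaussian MAC with at least three players.
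\end{abstract}

\section{Introduction}
Modular addition is a basic task of secure multiparty computation \cite{CK}. Hayashi \cite{H} asked how fast it can be performed when the only resource is a noisy multiple access channel (MAC) from players $A_1,\ldots,A_c$ to a Receiver. Each player holds a uniform message, and Receiver should learn the modulo sum of the messages and nothing else. If the channel depends on its inputs only through their modulo sum, a common linear code solves the problem. A Gaussian MAC, however, adds its inputs as real numbers, and its output reveals more than the modulo sum.

Without secrecy, the task is an instance of compute-and-forward \cite{NG}. With secrecy and two players, it is the problem of the untrusted relay, which has been treated with lattice codes \cite{HY,VKT} and with linear codes \cite{HWV}. For any number of players and any MAC with inputs in a finite vector space, the main theorem of \cite{H} gives a lower bound on the capacity. We know of no proof of it other than the original one, which is parallel to the two-player proof in \cite{HWV}. The difficulty is that each player is hidden by the \emph{codewords} of the others, and this interference is not memoryless. The original proof controls it with two kinds of R\'enyi mutual information, a classification of collisions between tuples of codewords, and a long moment estimate \cite[Appendix B]{H}. Decodability needs a separate argument.

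In this paper we avoid the analysis of this interference. We bound the leakage to a stronger Receiver, who is told the sum $\bS$ of the transmitted words. Given $\bS$, the code constraint of the last player follows from those of the other players. The remaining constraints are handled by the chain rule, one player at a time, and each term concerns a memoryless source. One hashing lemma, proved by Jensen's inequality, then gives both secrecy and decodability.

The tools are known. Our code is essentially that of \cite{H}, where the leakage is also split over the players by a chain rule. Applying one linear map to all summands goes back to K\"orner and Marton \cite{KM}. Turning a source protocol into a channel code by fixing its public variables is the method of Renes and Renner \cite{RR} and of Yassaee, Aref, and Gohari \cite{YAG}. The hashing lemma combines Slepian--Wolf coding \cite{SW} with privacy amplification \cite{BBCM,H11}. Our contribution is the observation that conditioning on $\bS$ reduces the theorem to that lemma with no loss in the bound.

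Section \ref{S2} fixes notation and states the lemma. Section \ref{S3} states Hayashi's theorem and derives it from a stronger one, which is proved in Section \ref{S4}. Section \ref{S5} compares the two bounds for a Gaussian MAC. The Appendix proves the lemma.

\section{Notations}\label{S2}
Logarithms are natural. We write $[c]:=\{1,\ldots,c\}$, $[0]:=\emptyset$, and $\vec{x}_{\cJ}:=(x_j)_{j\in\cJ}$. For $\cJ\subset[c]$, let $\cJ^c:=[c]\setminus\cJ$ and $\cJ_i:=\cJ\setminus\{i\}$. Addition and subtraction over $\FF_q$ are denoted by $\oplus$ and $\ominus$, and $x_\oplus:=x_1\oplus\cdots\oplus x_c$. Bold letters denote sequences of length $n$. Entropies are taken only of finite-valued variables, but the conditioning variables may be arbitrary.

Let $f_G$ be a map into a set of size $K$, selected by a finite-valued random seed $G$. It is called \emph{universal2} \cite{CW} if $\Pr\{f_G(u)=f_G(u')\}\le 1/K$ whenever $u\ne u'$.

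\begin{lemma}\label{L1}
Let $(\bU,\bV)$ consist of $n$ independent copies of $(U,V)$, where $U$ takes values in a finite set $\cU$. For each $n$, let $f_G$ be a universal2 map from $\cU^n$ to a set of size $K_n$, with $G$ independent of $(\bU,\bV)$. Suppose that $\frac1n\log K_n\to r$.
\begin{itemize}
\item[(i)] If $r>H(U|V)$, then $H(\bU|f_G(\bU),\bV,G)\to0$.
\item[(ii)] If $r<H(U|V)$, then $\log K_n-H(f_G(\bU)|\bV,G)\to0$.
\end{itemize}
\end{lemma}

\section{Secure Modulo Sum Capacity}\label{S3}
We use the model of \cite{H}. Throughout, $c\ge2$, and $W$ is a memoryless MAC with $c$ inputs in $\cX=\FF_q^l$ and output in an arbitrary measurable space $\cY$.

The messages $M_1,\ldots,M_c$ are independent and uniform on $\FF_q^{k_n}$. A code of length $n$ consists of $c$ encoders and a decoder. Player $A_i$ encodes $M_i$ into $\bX_i\in\cX^n$ using private randomness, and Receiver maps the output $\bY\in\cY^n$ to an estimate $\hat{M}$. If a sequence of codes satisfies
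\begin{align}
\Pr\{\hat{M}\ne M_\oplus\}\to0,\qquad
I(\bY;\vec{M}_{\cJ})\to0\quad\text{for all non-empty }\cJ\subsetneqq[c],\label{def}
\end{align}
then the rate $\limsup_n\frac{k_n}{n}\log q$ is achievable. The \emph{secure modulo sum capacity} $C_{\SMS}(W)$ is the supremum of the achievable rates. (In \cite{H} the supremum also runs over the field of the messages, which can only increase it.)

In all single-letter expressions, $X_1,\ldots,X_c$ are independent and uniform on $\cX$, and $Y$ is the corresponding output of $W$. We put
\[
S:=X_1\oplus\cdots\oplus X_c,\qquad I(W):=I(Y;S),\qquad
D_{\cJ^c}:=(X_j\ominus X_{j'})_{j,j'\in\cJ^c}.
\]
Note that $S,X_1,\ldots,X_{c-1}$ are also independent and uniform. Our goal is the following result, which is Theorem 2 of \cite{H}.

\begin{theorem}[Hayashi]\label{T1}
Suppose that, whenever $i\in\cJ\subsetneqq[c]$,
\begin{align*}
I(W)&>I(Y;X_i|\vec{X}_{\cJ_i}),\\
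(|\cJ^c|+1)I(W)&>I(Y;X_i,\vec{X}_{\cJ^c}|\vec{X}_{\cJ_i}),\\
|\cJ^c|I(W)&>I(Y;D_{\cJ^c}|\vec{X}_{\cJ_i}).
\end{align*}
Then
\begin{align}
C_{\SMS}(W)\ge\min_{i\in\cJ\subsetneqq[c]}\min\Big(
&I(W)-I(Y;X_i|\vec{X}_{\cJ_i}),\nonumber\\
&(|\cJ^c|+1)I(W)-I(Y;X_i,\vec{X}_{\cJ^c}|\vec{X}_{\cJ_i}),\nonumber\\
&|\cJ^c|I(W)-I(Y;X_i,D_{\cJ^c}|\vec{X}_{\cJ_i})\Big).\label{old}
\end{align}
\end{theorem}

It is easier to prove a stronger statement, which does not need the three hypotheses.

\begin{theorem}\label{T2}
Every memoryless MAC $W$ with $c\ge2$ inputs in $\FF_q^l$ satisfies
\begin{align}
C_{\SMS}(W)\ge R_*(W):=I(W)-\max_{i\in[c-1]}I(Y;X_i|S,\vec{X}_{[i-1]}).\label{new}
\end{align}
Moreover, every rate $R$ with $0<R<R_*(W)$ is achieved by codes that satisfy both \eqref{def} and $I(\bY;\vec{M}_{[c]}|M_\oplus)\to0$.
\end{theorem}

To deduce Theorem \ref{T1}, let $i$ attain the maximum in \eqref{new}. Take $\cJ=[c-1]$ and $Z:=\vec{X}_{\cJ_i}$. Given $Z$, the pairs $(X_i,X_c)$ and $(X_i,S)$ determine each other. Since $S,X_i,Z$ are independent and $Z$ contains $\vec{X}_{[i-1]}$, we have
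\begin{align}
I(Y;X_i,X_c|Z)&=I(Y;S|Z)+I(Y;X_i|S,Z)\nonumber\\
&=I(Y,Z;S)+I(Y,S,Z;X_i)\nonumber\\
&\ge I(Y;S)+I(Y;X_i|S,\vec{X}_{[i-1]}).\label{cmp}
\end{align}
Hence $R_*(W)\ge2I(W)-I(Y;X_i,X_c|Z)$. This is the second entry of \eqref{old} for the chosen $i$ and $\cJ$, so \eqref{new} implies \eqref{old}.

\section{Proof of Theorem \ref{T2}}\label{S4}
\noindent{\bf Step (1):}\quad
We define a family of codes. Put $V_i:=(Y,S,\vec{X}_{[i-1]})$. As $S,X_1,\ldots,X_{c-1}$ are independent and uniform,
\[
R_*(W)=\min_{i\in[c-1]}H(X_i|V_i)-H(S|Y).
\]
There is nothing to prove if $R_*(W)\le0$. Otherwise, fix $0<R<R_*(W)$ and choose $r$ with
\begin{align}
H(S|Y)<r,\qquad r+R<H(X_i|V_i)\quad\text{for all }i\in[c-1].\label{rates}
\end{align}
Let $d_n:=\lfloor nr/\log q\rfloor$ and $k_n:=\lfloor nR/\log q\rfloor$. Then $d_n+k_n\le nl$, because $r+R<l\log q$.

Let $\bX_1,\ldots,\bX_c$ be independent and uniform on $\cX^n=\FF_q^{nl}$, with sum $\bS$ and channel output $\bY$. Independently of these, choose an invertible $nl\times nl$ matrix $G$ over $\FF_q$ uniformly at random. Cut each vector $G\bX_i$ into three blocks,
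\[
(E_i,M_i,L_i):=G\bX_i\in\FF_q^{d_n}\times\FF_q^{k_n}\times\FF_q^{nl-d_n-k_n}.
\]
By linearity,
\begin{align}
G\bS=(E_\oplus,M_\oplus,L_\oplus).\label{lin}
\end{align}

Put $T:=(G,\vec{E}_{[c]})$. For every value of $G$, the $3c$ blocks are independent and uniform. Also, $T-\vec{\bX}_{[c]}-\bY$ is a Markov chain. So conditioning on $T=t=(g,\vec{e}_{[c]})$ gives exactly the distribution produced by the following encoders: player $A_i$, holding the uniform message $M_i$, privately draws a uniform $L_i$ and sends
\begin{align}
\bX_i=g^{-1}(e_i,M_i,L_i).\label{enc}
\end{align}
It remains to find a good value $t$.

\medskip
\noindent{\bf Step (2):}\quad
We show that
\[
\alpha_n:=H(M_\oplus|\bY,T)\to0,\qquad
\beta_n:=I(\bY;\vec{M}_{[c]}|M_\oplus,T)\to0.
\]
For any $m\le nl$, the map sending $\bx$ to the first $m$ coordinates of $G\bx$ is universal2. Indeed, for $\bx\ne\bx'$ the vector $G(\bx\ominus\bx')$ is uniform among the non-zero vectors, so the collision probability is $(q^{nl-m}-1)/(q^{nl}-1)\le q^{-m}$.

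Apply Lemma \ref{L1}(i) to $(U,V)=(S,Y)$ with $m=d_n$. By \eqref{rates} and \eqref{lin},
\[
\alpha_n\le H(\bS|E_\oplus,\bY,G)\to0.
\]

Next, $\beta_n=(c-1)k_n\log q-H(\vec{M}_{[c-1]}|\bY,M_\oplus,T)$, and
\begin{align}
H(\vec{M}_{[c-1]}|\bY,M_\oplus,T)
&\stackrel{(a)}{\ge}H(\vec{M}_{[c-1]}|\bY,\bS,\vec{E}_{[c-1]},G)\nonumber\\
&\stackrel{(b)}{\ge}H(\vec{E}_{[c-1]},\vec{M}_{[c-1]}|\bY,\bS,G)-(c-1)d_n\log q\nonumber\\
&\stackrel{(c)}{\ge}\sum_{i=1}^{c-1}\Big(H(E_i,M_i|\bY,\bS,\vec{\bX}_{[i-1]},G)-d_n\log q\Big)\nonumber\\
&\stackrel{(d)}{=}(c-1)k_n\log q-o(1).\label{key}
\end{align}
Here $(a)$ holds because, by \eqref{lin}, both $M_\oplus$ and $E_c$ are functions of $(\bS,\vec{E}_{[c-1]},G)$. Step $(b)$ holds because each $E_i$ takes $q^{d_n}$ values. Step $(c)$ is the chain rule, together with the fact that $(\bX_j,G)$ determines $(E_j,M_j)$. Step $(d)$ is Lemma \ref{L1}(ii) for $(U,V)=(X_i,V_i)$ and $m=d_n+k_n$, which applies by \eqref{rates}. Thus $\beta_n\to0$.

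\medskip
\noindent{\bf Step (3):}\quad
We fix the code. Since $\alpha_n$ and $\beta_n$ are averages over $T$, some value $t$ satisfies
\[
H(M_\oplus|\bY,T=t)+I(\bY;\vec{M}_{[c]}|M_\oplus,T=t)\le\alpha_n+\beta_n.
\]
Use the encoders \eqref{enc} for this $t$. From now on, all quantities refer to these encoders. Let $\hat{M}$ be a most probable value of $M_\oplus$ given $\bY$. Since $1-x\le-\log x$,
\[
\Pr\{\hat{M}\ne M_\oplus\}
=\EE\Big[1-\max_m P_{M_\oplus|\bY}(m|\bY)\Big]
\le\EE\big[-\log P_{M_\oplus|\bY}(M_\oplus|\bY)\big]
=H(M_\oplus|\bY)\to0.
\]
For $\cJ\subsetneqq[c]$, the variables $\vec{M}_{\cJ}$ and $M_\oplus$ are independent. Therefore
\[
I(\bY;\vec{M}_{\cJ})\le I(\bY,M_\oplus;\vec{M}_{\cJ})
=I(\bY;\vec{M}_{\cJ}|M_\oplus)\le I(\bY;\vec{M}_{[c]}|M_\oplus)\to0.
\]
So \eqref{def} holds, and $\frac{k_n}{n}\log q\to R$. This proves Theorem \ref{T2}, and with it Theorem \ref{T1}.\hfill$\Box$

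\begin{remark}
Remark 1 of \cite{H} explains that the wiretap coding theorem does not apply directly, because the other players do not send uniform sequences. In our notation, the obstacle is the conditioning on the coset labels $E_1,\ldots,E_c$. In \eqref{key}, step $(a)$ replaces the last label by the memoryless sequence $\bS$, and step $(b)$ moves the other labels out of the conditioning. Each term after step $(c)$ hashes only one word, so it does not matter that all players use the same matrix.
\end{remark}

\begin{remark}
For $c=2$, relation \eqref{cmp} is an equality and $R_*(W)=2I(W)-I(Y;X_1,X_2)$. This is the rate obtained in \cite{HWV}, where secrecy is measured in variational distance. The two-player case of \eqref{cmp} appears in \cite[Appendix C]{HWV}. There it is used to simplify a rate formula after secrecy has been proved.
\end{remark}

\section{Gaussian MAC}\label{S5}
This section is not needed for the proof; it shows that \eqref{new} can be strictly better than \eqref{old}. Let $p$ be a prime, identify $\cX=\FF_p$ with $\{0,\ldots,p-1\}$, and consider the real channel
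\[
Y=a(X_1+\cdots+X_c)+N
\]
of \cite[Section V-A]{H}. Here $+$ is real addition, $a>0$, and $N$ is independent Gaussian noise with mean $0$ and fixed variance $v>0$. We claim that, for $c\ge3$, $R_*(W)$ strictly exceeds the right-hand side of \eqref{old}.

Take $i$ and $Z$ as in \eqref{cmp}. That inequality discards the term $I(Y,Z;S)-I(Y;S)=I(S;Z|Y)$, so it suffices to show that this term is positive. Given $Z=z$ and $Y=y$, the distribution of $(X_i,X_c)$ concentrates on $(0,0)$ as $y\to-\infty$, because this pair alone gives the smallest mean. Hence $\Pr\{S=0|Y=y,Z=z\}$ tends to $1$ for $z=(0,\ldots,0)$ and to $0$ for $z=(1,0,\ldots,0)$. These two probabilities therefore differ on a half-line. The density of $Y$ is positive there under both values of $z$, so $I(S;Z|Y)>0$.

The bound $R_*(W)$ is positive for large $a$. Indeed, as $a\to\infty$, rounding $Y/a$ recovers the integer sum with probability tending to one, so $H(S|Y)\to0$. On the other hand, $V_i$ is a function of $(X_i+X_c,Z,N)$, so $H(X_i|V_i)\ge H(X_i|X_i+X_c)$, a positive number independent of $a$.

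The comparison above is with the full minimum in \eqref{old}. The numerical curve in \cite[Section V]{H} is based on the first entry of that minimum only, and we make no claim about it.

\section{Conclusion}
For a memoryless MAC with inputs in a common finite vector space, we have proved Hayashi's lower bound on the secure modulo sum capacity from the chain rule and one hashing lemma. The four lines of \eqref{key} take the place of the multiuser moment estimate. They yield the bound $R_*(W)$, which is always at least as large. We have not addressed the converse.

\appendix[Proof of Lemma \ref{L1}]
The argument is the standard one for privacy amplification \cite{BBCM}, \cite[Theorem 1]{H11}, used here for both parts. Let $P(u|v)$ be the conditional distribution of $U$ given $V$, and let $P^n$ be its $n$-fold product. Put $\pi:=P^n(\bU|\bV)$, which is positive almost surely. Then
\[
-H(f_G(\bU)|\bV,G)
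=\EE\log\sum_{\bu:\,f_G(\bu)=f_G(\bU)}P^n(\bu|\bV)
\le\EE\log\Big(\pi+\frac{1}{K_n}\Big).
\]
The inequality is Jensen's, applied to the average over $G$ with $(\bU,\bV)$ fixed: the term $\bu=\bU$ contributes $\pi$, and every other term is present with probability at most $1/K_n$. Adding either $H(\bU|\bV,G)=-\EE\log\pi$ or $\log K_n$ to both sides gives
\begin{align}
H(\bU|f_G(\bU),\bV,G)&\le\EE\log\big(1+(K_n\pi)^{-1}\big),\label{A1}\\
\log K_n-H(f_G(\bU)|\bV,G)&\le\EE\log(1+K_n\pi).\label{A2}
\end{align}
Both left-hand sides are non-negative.

For $x\ge0$ and $0<\sigma\le1$ we have $\sigma\log(1+x)\le\log(1+x^\sigma)\le x^\sigma$. Hence the right-hand sides are at most
\begin{align}
\frac{1}{|s|}\EE\big[(K_n\pi)^s\big]=\frac{1}{|s|}e^{n(sr+\phi(s)+o(1))},
\qquad\phi(s):=\log\EE\big[P(U|V)^s\big],\label{A3}
\end{align}
for any fixed $s\in(-1,0)$ in \eqref{A1} and any fixed $s\in(0,1)$ in \eqref{A2}. Since $\EE[P(U|V)^{-1}]\le|\cU|$, the cumulant generating function $\phi$ is finite on $[-1,1]$. It is therefore differentiable at $0$, with $\phi(0)=0$ and $\phi'(0)=-H(U|V)$. Thus
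\[
sr+\phi(s)=s\big(r-H(U|V)\big)+o(s)\qquad(s\to0).
\]
This is negative for some small $s<0$ in case (i), and for some small $s>0$ in case (ii). For such an $s$, the bound \eqref{A3} tends to zero.\hfill$\Box$

\end{document}
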